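# Sharp Complexity of Random Subspace Methods with Memory for Multiobjective Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace minimization methods for multiobjective optimization search the span of the last search direction and a direction of steepest descent type. The latter comes from a subproblem in the whole space. We ask what remains when it is replaced by $p$ random directions, and what $q$ remembered search directions are then worth. For one strongly convex objective, $p=1$ and $q=0$ already give linear convergence. For $m$ objectives and all $p,q$, we determine the optimal order of the expected number of iterations that a descent method needs to reach an $\varepsilon$-critical point, in every dimension $n\ge m+p+q$. The order is $\log(1/\varepsilon)$ exactly when $p\ge m$ or $p+q>m$. Otherwise it is $\varepsilon^{-(m-p)}$ for $q=0$, it is $\varepsilon^{-1}$ for $q=1$ (smaller by a logarithm if $p=m-1$), and it is $\log^2(1/\varepsilon)$ for $q\ge2$. Subspace minimization with a Wolfe line search does not realize the gain offered by the last direction: for $q=1$ and $p<m$ its complexity is still of order $\varepsilon^{-(m-p)}$.

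**Keywords** Multiobjective optimization · Subspace method · Random subspace · Iteration complexity

**Mathematics Subject Classification** 90C29 · 90C30 · 90C60

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$

where $F:\mathbb R^n\to\mathbb R^m$ is smooth. The objectives usually conflict, so one looks for a Pareto critical point. A descent method has to approach such a point without increasing any objective. The prototype is the steepest descent method of Fliege and Svaiter [6]. The conjugate gradient methods of Lucambio Pérez and Prudente [11] also use the last search direction.

Following Yuan and Stoer [17], Chen, Tang and Yang [3] proposed to minimize a model of (MOP) over $\operatorname{span}\{v_k,d_{k-1}\}$. Here $d_{k-1}$ is the last search direction and $v_k$ is a Barzilai–Borwein descent direction. Related methods appear in [4, 8]. One aim of [3] is to explain the role of $d_{k-1}$. However, its linear rate is proved by setting the coefficient of $d_{k-1}$ to zero, so the guarantee rests entirely on $v_k$. Computing $v_k$ takes the full Jacobian and a second subproblem, posed in the whole space.

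For one objective, no adapted direction is needed. Minimization over a random line or subspace converges linearly on smooth strongly convex functions [9, 15]. This suggests a question about the subspace of [3]:

*If $v_k$ is replaced by random directions, does linear convergence survive, and how much do the past search directions contribute?*

We answer it for subspaces spanned by $p$ fresh Gaussian directions and the last $q$ search directions.

- *Optimal complexity.* For $n\ge m+p+q$, the best worst-case expected number of iterations that a first-order descent method needs to reach an $\varepsilon$-critical point has the order $\mathcal C(\varepsilon)$ in Table 1 (Corollary 5.1). In Cases III–V the lower bound holds on a quadratic problem, even for methods that know $F$ completely.
- *Subspace minimization.* If $p\ge m$, minimizing the model of [3] and performing a Wolfe line search gives $Q$-linear convergence in expectation. The single-objective factor $p/n$ becomes $(p-m+1)/(n-m+1)$. If $p<m$, the complexity has the exact order $\varepsilon^{-(m-p)}$, with or without the last search direction (Theorems 4.1 and 5.2).

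**Table 1.** The five regimes. The function $\psi$ is defined in (4). The quantity $\tau(r)$ is the cost of reducing a residual of size $r$ by a constant factor.

| Case | Parameters | $\tau(r)$ | $\mathcal C(\varepsilon)$ |
|---|---|---|---|
| I | $p\ge m$ or $p+q>m$ | $1$ | $\log(1/\varepsilon)$ |
| II | $q\ge2,\ p+q\le m$ | $1+\log(1/r)$ | $\log^2(1/\varepsilon)$ |
| III | $q=1,\ p=m-1$ | $1/\psi(r)$ | $\varepsilon^{-1}/\log(1/\varepsilon)$ |
| IV | $q=1,\ p\le m-2$ | $1/\psi(r)$ | $\varepsilon^{-1}$ |
| V | $q=0,\ p<m$ | $r^{-(m-p)}$ | $\varepsilon^{-(m-p)}$ |

For example, consider a two-dimensional subspace with one random direction. As its second generator, the last search direction is worth less than another random direction if $m=2$, as much if $m=3$, and more if $m\ge4$.

The closest earlier results that we know are qualitative. Random search for Pareto points was studied by Rudolph [13], and the narrowing of the descent cone near the Pareto set is well known in evolutionary optimization [2]. Santa Cruz Calderón et al. [14] show that monotone block coordinate steps can stall at noncritical points. Whether one random subspace meets a given cone is a question of conic integral geometry [1]. Kuruzov et al. [10] study memory for one objective, with the gradient kept in the subspace. There, memory affects the dependence on the condition number. We know of no earlier proof of the threshold in Case I or of the orders in Cases II–V.

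Section 2 fixes notation and proves a random matrix estimate. Section 3 defines the methods. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 concludes.

## 2 Preliminaries

Throughout, $n\ge m\ge2$, $1\le p\le n$, $q\ge0$, and $\ell:=m-p$. We write $[m]=\{1,\dots,m\}$, $P_E$ for the orthogonal projection onto a subspace $E$, and $\preceq$ for the componentwise order (for matrices, the semidefinite order). The Jacobian of $F$ is $JF$, and $\mathcal L_F(x)=\{y:F(y)\preceq F(x)\}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $n,m,p,q$ and the constants in the hypotheses, never on $\varepsilon$ or $r$.

Let

$$\mathcal D(x,d):=\max_{i\in[m]}\langle\nabla F_i(x),d\rangle,\qquad v(x):=\arg\min_d\Big\{\mathcal D(x,d)+\tfrac12\|d\|^2\Big\}.$$

Then $-v(x)$ is the element of least norm in $\operatorname{conv}\{\nabla F_i(x)\}$, and $\mathcal D(x,v(x))=-\|v(x)\|^2$; see [6].

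**Definition 2.1** A point $x$ is *$\varepsilon$-critical* if $\|v(x)\|\le\varepsilon$. For a subspace $\Omega$, the *residual on $\Omega$* is

$$\omega(x,\Omega):=\max\{-\mathcal D(x,d):d\in\Omega,\ \|d\|\le1\}.$$

We use the merit function $u_0(x):=\sup_y\min_i\{F_i(x)-F_i(y)\}$ of [16]. The upper bounds need only assumptions of the kind made in [3].

**Assumption 2.1** Each $\nabla F_i$ is $L$-Lipschitz. On $\mathcal L_F(x^0)$ we have $\|\nabla F_i(x)\|\le G$ for all $i$, and $u_0(x)\le\kappa\|v(x)\|^2$.

The last condition holds with $\kappa=1/(2\mu)$ if every $F_i$ is $\mu$-strongly convex. Taking $y=x+v(x)/L$ in the definition of $u_0$ gives

$$\frac{\|v(x)\|^2}{2L}\le u_0(x)\le\kappa\|v(x)\|^2\le\kappa G^2,\qquad x\in\mathcal L_F(x^0).\tag{1}$$

It is also immediate that

$$F_i(x')\le F_i(x)-h\ \text{ for all } i\quad\Longrightarrow\quad u_0(x')\le u_0(x)-h.\tag{2}$$

Let $\Gamma$ be an $n\times p$ matrix with independent standard Gaussian entries, and let $U$ be its range. For a subspace $E$, put

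$$\hat\sigma(\Gamma,E):=\min_{\|a\|=1}\|P_E\Gamma a\|,\qquad \sigma(U,E):=\min_{u\in U,\ \|u\|=1}\|P_Eu\|.$$

Estimates of the following type are classical (cf. [5]). We include a short proof.

**Lemma 2.1** *If $\dim E=b\ge p$ and $0<t\le1$, then*

$$\mathbb P\big(\hat\sigma(\Gamma,E)\le t\big)\ge c\,t^{b-p+1},\qquad \mathbb P\big(\sigma(U,E)\le t\big)\le C\,t^{b-p+1}.\tag{3}$$

*Proof* Let $\delta_j$ be the distance from the $j$th column of $P_E\Gamma$ to the span of the other columns. It is distributed as the norm of a standard Gaussian vector in $\mathbb R^{b-p+1}$. Since $p^{-1/2}\min_j\delta_j\le\hat\sigma\le\delta_1$, the probability $\mathbb P(\hat\sigma\le t)$ lies between $ct^{b-p+1}$ and $Ct^{b-p+1}$. The subspace $U$ is independent of the Frobenius norm $\|\Gamma\|_F$, and $\hat\sigma\le\sigma$ when $\|\Gamma\|_F\le1$. Hence $\mathbb P(\sigma\le t)\,\mathbb P(\|\Gamma\|_F\le1)\le\mathbb P(\hat\sigma\le t)$. ∎

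For $\ell\ge1$ and $0<r\le1$, define

$$\psi(r):=\int_0^1\min\{1,r/s\}^{\ell}\,ds.\tag{4}$$

Thus $\psi(r)=r(1+\log(1/r))$ if $\ell=1$, and $r\le\psi(r)\le2r$ if $\ell\ge2$. If $\dim E=m-1\ge p$, integrating (3) gives

$$\mathbb E\min\{1,r/\sigma\}\le C\psi(r),\qquad \mathbb E\big[\min\{1,r/\hat\sigma\}\,\mathbf 1_{\hat\sigma\le1}\big]\ge c\,\psi(r).\tag{5}$$

In each case of Table 1, $\tau$ is nonincreasing on $(0,1]$, and changing $r$ by a constant factor changes $\tau(r)$ by at most a constant factor. For fixed $\theta\in(0,1)$, the sum of $\tau(\theta^j)$ over all $j\ge0$ with $\theta^j\ge\varepsilon$ has order $\mathcal C(\varepsilon)$ as $\varepsilon\to0$.

## 3 Random subspace descent methods for MOPs

### 3.1 Selection of subspace

Let $\Gamma_1,\Gamma_2,\dots$ be independent copies of $\Gamma$, with ranges $U_1,U_2,\dots$. As in [3], the first direction comes from the full-space subproblem. With $d_j=0$ for $j<0$, we set

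$$\Omega_0=\operatorname{span}\{v(x^0)\},\qquad \Omega_k=U_k+W_k,\quad W_k=\operatorname{span}\{d_{k-1},\dots,d_{k-q}\}\quad(k\ge1).$$

Note that $W_k\subset\Omega_{k-1}$.

**Definition 3.1** A *$(p,q)$-method* chooses $d_k\in\Omega_k$ and $t_k\ge0$, as measurable functions of $F$, $x^0$ and $\Gamma_1,\dots,\Gamma_k$, such that

$$\mathcal D(x^k,d_k)\le0,\qquad x^{k+1}=x^k+t_kd_k,\qquad F(x^{k+1})\preceq F(x^k).$$

The method is *first-order* if these choices depend on $F$ only through $F(x^j)$ and $JF(x^j)$, $j\le k$, and the constants $L,G,\kappa$.

Null steps $t_k=0$ are allowed. We write $s_k=x^{k+1}-x^k$, $\omega_k=\omega(x^k,\Omega_k)$, and

$$T_\varepsilon:=\min\{k:\|v(x^k)\|\le\varepsilon\}.$$

### 3.2 Selection of direction and stepsize

**Definition 3.2** A $(p,q)$-method is *greedy* with constant $\eta>0$ if $F_i(x^{k+1})\le F_i(x^k)-\eta\,\omega_k^2$ for all $i$ and $k$.

Minimizing $\mathcal D(x^k,d)+\frac L2\|d\|^2$ over $\Omega_k$ and taking $t_k=1$ gives a first-order greedy method with $\eta=1/(2L)$. It uses only directional derivatives along $\Omega_k$. Exact minimization of $\max_i\{F_i(x^k+d)-F_i(x^k)\}$ over $\Omega_k$ is greedy with the same constant. The model and line search of [3] are also covered, by the argument used there.

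**Proposition 3.1** *Let each $\nabla F_i$ be $L$-Lipschitz. Let $0<\alpha_{\min}\le\alpha_i^k\le\alpha_{\max}$ and $c_1I\preceq B_k\preceq c_2I$ with $c_1>0$. Put $\mathcal D_k(x,d)=\max_i\langle\nabla F_i(x),d\rangle/\alpha^k_i$. Suppose that $d_k$ minimizes $\mathcal D_k(x^k,d)+\frac12\langle d,B_kd\rangle$ over $\Omega_k$, and that, for fixed $0<w_1\le w_2<1$,*

$$F_i(x^{k+1})-F_i(x^k)\le w_1\alpha_i^kt_k\mathcal D_k(x^k,d_k)\ \ (i\in[m]),\qquad \mathcal D_k(x^{k+1},d_k)\ge w_2\mathcal D_k(x^k,d_k).$$

*Then the method is greedy.*

*Proof* Optimality along the ray through $d_k$ gives $\mathcal D_k(x^k,d_k)=-\langle d_k,B_kd_k\rangle$, so the optimal value is $\frac12\mathcal D_k(x^k,d_k)$. Testing with multiples of a maximizer in Definition 2.1 gives $\mathcal D_k(x^k,d_k)\le-\omega_k^2/(c_2\alpha_{\max}^2)$. If $d_k=0$, then $\omega_k=0$. Otherwise the second Wolfe condition yields $t_k\ge(1-w_2)c_1\alpha_{\min}/L$. Insert both bounds into the first Wolfe condition. ∎

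### 3.3 Descent directions in a random subspace

Fix $x\in\mathcal L_F(x^0)$ with $v=v(x)\ne0$, and put $e=v/\|v\|$. Since $e$ lies in the span of the gradients, there is a subspace $N_x\perp e$ of dimension $m-1$ such that all gradients lie in $\operatorname{span}\{e\}+N_x$. From $\langle\nabla F_i(x),e\rangle\le-\|v\|$ we get

$$\mathcal D(x,d)\le-\|v\|\langle e,d\rangle+G\|P_{N_x}d\|\qquad\text{whenever }\langle e,d\rangle\ge0.\tag{6}$$

**Lemma 3.1**

(i) *If $p\ge m$, then $U\cap N_x^\perp$ is a uniformly distributed subspace of $N_x^\perp$ of dimension $p-m+1$.*

(ii) *If $p<m$, then $U$ contains a vector $w=\hat\sigma\zeta+\xi$, where $\hat\sigma=\hat\sigma(\Gamma,N_x)$, $\zeta$ is uniform on the unit sphere of $N_x$, $\xi$ is standard Gaussian in $N_x^\perp$, and $\hat\sigma,\zeta,\xi$ are independent.*

*Proof* (i) The matrix $P_{N_x}\Gamma$ has rank $m-1$ almost surely, and the law of $U$ is invariant under orthogonal maps of $N_x^\perp$.

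(ii) Let $a$ be a unit eigenvector for the least eigenvalue of $\Gamma^TP_{N_x}\Gamma$, selected as a function of this matrix, and put $w=\Gamma a$. Orthogonal maps of $N_x$ preserve this matrix and the law of $\Gamma$. Hence $\zeta=P_{N_x}w/\hat\sigma$ is uniform and independent of $\hat\sigma$. Since $P_{N_x^\perp}\Gamma$ is independent of $P_{N_x}\Gamma$, the vector $\xi=P_{N_x^\perp}\Gamma a$ is standard Gaussian and independent of $P_{N_x}\Gamma$. ∎

In (ii), let $\mathcal A$ be the event $\{\langle e,\xi\rangle\ge1,\ \|\xi\|\le2\}$. It has probability at least $c$. On $\mathcal A\cap\{\hat\sigma\le1\}$ we have

$$1\le\langle e,w\rangle\le2,\qquad\|w\|\le3.\tag{7}$$

**Proposition 3.2** *If $p\ge m$, then*

$$\mathbb E\,\omega(x,U)^2\ge\frac{p-m+1}{n-m+1}\,\|v\|^2,\tag{8}$$

*and no larger factor depending only on $n,m,p$ is valid. If $p<m$, then*

$$\mathbb P\big(\omega(x,U)\ge\|v\|/6\big)\ge c\,(\|v\|/G)^{\ell}.\tag{9}$$

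*Proof* Let $p\ge m$, and let $d$ be the projection of $e$ onto $U\cap N_x^\perp$. By (6), $\omega(x,U)\ge\|v\|\|d\|$. By Lemma 3.1(i), $\mathbb E\|d\|^2=(p-m+1)/(n-m+1)$. This proves (8).

For sharpness, take the gradients $-e+Mb_i$, where the $b_i$ are the vertices of a simplex in $N_x$ that contains its unit ball. Then $v=e$ and $-\mathcal D(x,u)\le\langle e,u\rangle-M\|P_{N_x}u\|$ for all $u$. Thus $\omega(x,U)\to\|d\|$ as $M\to\infty$, and dominated convergence applies.

Let $p<m$. By (3), the event $\mathcal A\cap\{\hat\sigma\le\|v\|/(2G)\}$ has probability at least $c(\|v\|/G)^\ell$. On this event, (6) and (7) give $\mathcal D(x,w)\le-\|v\|/2$ and $\|w\|\le3$. ∎

## 4 Convergence Analysis

In this section Assumption 2.1 holds and $0<\varepsilon\le1/2$. For $j\ge0$, we say that $x$ lies in *band $j$* if

$$4^{-j-1}<\frac{u_0(x)}{\kappa G^2}\le4^{-j}.$$

By (1), $\|v(x)\|>2^{-j-1}G$ in band $j$. Also by (1), the iterates $x^k$ with $k<T_\varepsilon$ lie in bands with $2^j\le C/\varepsilon$.

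### 4.1 Greedy methods

**Theorem 4.1** *Consider a greedy $(p,q)$-method with constant $\eta$. If $p\ge m$, then for $k\ge1$,*

$$\mathbb E\big[u_0(x^{k+1})\mid\Gamma_1,\dots,\Gamma_{k-1}\big]\le\Big(1-\frac\eta\kappa\cdot\frac{p-m+1}{n-m+1}\Big)u_0(x^k),$$

*and $\mathbb E\,T_\varepsilon\le C\log(1/\varepsilon)$. If $p<m$, then $\mathbb E\,T_\varepsilon\le C\varepsilon^{-\ell}$.*

*Proof* Since $U_k\subset\Omega_k$, (2) gives $u_0(x^{k+1})\le u_0(x^k)-\eta\,\omega(x^k,U_k)^2$. For $p\ge m$, the contraction follows from (8) and (1). The bound on $\mathbb E\,T_\varepsilon$ follows by summing

$$\mathbb P(T_\varepsilon>k)\le\min\{1,\,2L\,\mathbb E\,u_0(x^k)/\varepsilon^2\}.$$

Let $p<m$. By (9), an iteration $k\ge1$ that starts in band $j$ multiplies $u_0$ by at most $1-\eta/(36\kappa)$, with conditional probability at least $c2^{-j\ell}$. Since $u_0$ never increases, this can happen at most $C$ times in one band. The expected number of iterations in band $j$ is therefore at most $C2^{j\ell}$. Sum over the bands. ∎

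### 4.2 Methods that exploit the memory

Call $d\neq0$ *good at $x$* if $\mathcal D(x,d)\le-\frac14\|v(x)\|\|d\|$. The following method waits for a good direction. It then takes a step so short that the direction remains one of strict descent.

> **Algorithm 1**
>
> 1. Put $d_0=v(x^0)$ and take a step of length $\|v(x^0)\|/(8L)$ along it.
> 2. At the current point $x$, stop if $v(x)=0$. Otherwise make null steps, following Lemma 4.2, until a good direction in $\Omega_k$ is found.
> 3. Let $d_k$ be this direction, take a step of length $\|v(x)\|/(8L)$ along it, and return to 2.

One pass through lines 2 and 3 is called a *stage*.

**Lemma 4.1** *Let $d$ be good at $x$, and let $x^+$ result from a step of length $\|v(x)\|/(8L)$ along $d$. Then $F(x^+)\preceq F(x)$ and*

$$u_0(x^+)\le\Big(1-\frac3{128L\kappa}\Big)u_0(x),\qquad \mathcal D(x^+,d)\le-\beta\|v(x^+)\|\|d\|,\quad\beta:=\frac1{8\sqrt{2L\kappa}}.$$

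*Proof* By the descent lemma, every $F_i$ decreases by at least $3\|v(x)\|^2/(128L)$. Apply (2) and (1). Lipschitz continuity gives $\mathcal D(x^+,d)\le-\frac18\|v(x)\|\|d\|$, and (1) gives $\|v(x^+)\|^2\le2Lu_0(x)\le2L\kappa\|v(x)\|^2$. ∎

**Lemma 4.2** *Let $p<m$ and $q\ge1$. Suppose that a stage starts at $x$ with $v=v(x)\neq0$, and that the last direction $d\ne0$ satisfies $\mathcal D(x,d)\le-\beta\|v\|\|d\|$. There is a first-order rule for the null steps under which the conditional expected length of the stage is at most $C\tau(\|v\|/G)$.*

*Proof* We use $e$ and $N=N_x$ from Section 3.3.

*Cases III and IV.* Normalize $\|d\|=1$ and put $\rho=\beta\|v\|/G\le1$. The directions will be $d_k=d+h$. The vector $h$ starts at $0$, changes by an element of $U_k$ in each iteration, and always satisfies

$$\|P_Nh\|\le\rho,\qquad\|h\|\le3\langle e,h\rangle.\tag{10}$$

Then $d_k\in\Omega_k$, and by (6),

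$$\mathcal D(x,d+h)\le-\beta\|v\|-\|v\|\langle e,h\rangle+G\rho=-\|v\|\langle e,h\rangle\le0.$$

So these directions are admissible. As soon as $\langle e,h\rangle\ge1$, we have $\|d+h\|\le4\langle e,h\rangle$, and $d+h$ is good.

Take $w=\hat\sigma\zeta+\xi\in U_k$ from Lemma 3.1(ii). If $\mathcal A$ holds, $\hat\sigma\le1$, and $\langle\zeta,P_Nh\rangle\le-\frac12\|P_Nh\|$, replace $h$ by $h+\min\{1,\rho/\hat\sigma\}w$. Otherwise keep $h$. The second condition in (10) is preserved by (7). The first is preserved because, with $t=\min\{\hat\sigma,\rho\}$,

$$\|P_Nh+t\zeta\|^2\le\|P_Nh\|^2-t\|P_Nh\|+t^2\le\max\{\|P_Nh\|,t\}^2.$$

By independence and (5), each iteration increases $\langle e,h\rangle$ by at least $c\psi(\rho)$ in conditional expectation. Each increase is at most $2$, so $\langle e,h\rangle\le3$ throughout the stage. By optional stopping, the expected length is at most $3/(c\psi(\rho))$.

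*Storing a vector when $q\ge2$.* Suppose that $\mathcal D(x,d_{k-1})<0$ and $w\in\Omega_k$. For small $t>0$, the direction $d_k=d_{k-1}+tw$ also satisfies $\mathcal D(x,d_k)<0$. The vector $w=(d_k-d_{k-1})/t$ then lies in $W_{k+1},\dots,W_{k+q-1}$. We say that $w$ has been *stored*.

*Case II.* Start with $w=0$. In each iteration, replace $w$ by $w+P_{U_k}(e-w)\in\Omega_k$. This is the gradient sketching update of [7]. If $\|w-e\|\le\|v\|/(2G)$, then $\mathcal D(x,w)\le-\|v\|/2$ and $\|w\|\le3/2$, so $w$ is good. Otherwise store $w$. After $j$ updates, $\mathbb E\|w-e\|^2=(1-p/n)^j$. Hence the stage lasts more than $j$ iterations with probability at most $(2G/\|v\|)^2(1-p/n)^j$. Its expected length is at most $C(1+\log(G/\|v\|))$.

*Case I.* Here $1\le\ell\le q-1$. Store the first column of $\Gamma_k$ in $\ell$ consecutive iterations. The next subspace then contains $p+\ell=m$ independent Gaussian vectors. By Lemma 3.1(i), their span meets $N^\perp$ in a uniformly distributed line. With probability at least $c$, this line contains a unit vector $w$ with $\langle e,w\rangle\ge1/4$, which is good by (6). If it does not, repeat the last direction and start again. The expected length is at most $C$. ∎

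**Theorem 4.2** *For all $p$ and $q$ there is a first-order $(p,q)$-method such that $\mathbb E\,T_\varepsilon\le C\,\mathcal C(\varepsilon)$ under Assumption 2.1.*

*Proof* If $p\ge m$ or $q=0$, apply Theorem 4.1 to the first-order greedy method of Section 3.2. Otherwise use Algorithm 1. By Lemma 4.1, every stage satisfies the hypothesis of Lemma 4.2, and at most $C$ stages start in each band. A stage that starts in band $j$ has conditional expected length at most $C\tau(2^{-j-1})$. Sum over the bands. ∎

**Remark 4.1** Algorithm 1 serves to show that the lower bounds below are sharp, and we make no claim about its practical efficiency. After the first iteration it needs only directional derivatives, because the products $JF(x)\Gamma_k$ from $\lceil n/p\rceil$ additional null steps determine $JF(x)$ almost surely.

## 5 Lower bounds

### 5.1 Confinement near a regular Pareto point

**Definition 5.1** A point $x^*$ is *$\gamma$-regular* if $N:=\operatorname{span}\{\nabla F_i(x^*):i\in[m]\}$ has dimension $m-1$, and $\operatorname{conv}\{\nabla F_i(x^*)\}$ contains the ball of $N$ with center $0$ and radius $\gamma>0$.

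This holds for some $\gamma$ at every Pareto critical point with strictly positive multipliers and $\operatorname{rank}JF(x^*)=m-1$. The next theorem shows that, near such a point, the iterates take a long time to leave the affine space they are searching. It places no restriction on what the method knows about $F$.

**Theorem 5.1** *Let each $F_i$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and fix $\gamma,G>0$ and $0<\delta<1$. There are $c,r_0>0$ such that the following holds for every $(p,q)$-method and every $0<r\le r_0$.*

*Fix $k_0\ge0$ and condition on $\Gamma_1,\dots,\Gamma_{k_0}$. Suppose that $\mathcal L_F(x^{k_0})$ lies within distance $r$ of a $\gamma$-regular point $x^*$ with $\|\nabla F_i(x^*)\|\le G$ for all $i$. Then, with probability at least $1/2$,*

$$\operatorname{dist}(x^k,\ x^{k_0}+\Omega_{k_0})\le\delta r\qquad\text{for }k_0\le k\le k_0+c\,\tau(r).\tag{11}$$

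*If $q=1$, $p<m$, and the method is greedy with constant $\eta$, then $\tau(r)$ can be replaced by $r^{-\ell}$, with $c,r_0$ depending also on $\eta$.*

*Proof* Shift the index so that $k_0=0$, and let $r$ be small. All iterates lie within distance $r$ of $x^*$. By regularity,

$$\mathcal D(x^k,w)\ge\gamma\|P_Nw\|-Lr\|w\|\qquad(w\in\mathbb R^n).\tag{12}$$

In Case I, (11) is trivial with $c=1/2$.

*Step 1: Case II.* Introduce the norm $|w|_r=\|P_Nw\|+r\|w\|$, and put $C_0=1+L/\gamma$. By (12),

$$|d_k|_r\le C_0r\|d_k\|\qquad(k\ge0).\tag{13}$$

For $k\ge1$, let $W_k'=W_k\cap d_{k-1}^\perp$ and $E_k=N\cap(W_k')^\perp$. Then $\dim W'_k\le q-1$, also when $d_{k-1}=0$. Hence $\dim E_k\ge m-q\ge p$. Put

$$\sigma_k=\sigma(U_k,E_k),\qquad \Pi_k=\prod_{j=1}^k\frac{7C_0}{\sigma_j}.$$

The space $E_k$ is determined before $U_k$ is drawn, so (3) gives $\mathbb E\log\Pi_K\le CK$. Take $K=\lfloor c\tau(r)\rfloor$ with $c$ small. By Markov's inequality, $\Pi_K\le r^{-1/2}$ with probability at least $1/2$. We work on this event. Every factor of $\Pi_K$ is at least $1$, so $\sigma_k\ge2C_0r$ for $k\le K$.

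We claim that

$$\operatorname{dist}(w,\Omega_0)\le\Pi_k|w|_r\qquad(w\in\Omega_k,\ 0\le k\le K).\tag{14}$$

This is clear for $k=0$. For $k\ge1$, write $w=w_0+u$ with $w_0\in W_k$ and $u\in U_k$. Only the component of $w_0$ along $d_{k-1}$ contributes to $P_{E_k}w_0$. So (13) gives $\|P_{E_k}w_0\|\le C_0r\|w_0\|$, and

$$\sigma_k\|u\|\le\|P_{E_k}u\|\le\|P_Nw\|+C_0r(\|w\|+\|u\|).$$

It follows that $\|u\|\le2C_0|w|_r/\sigma_k$. Since $w_0\in\Omega_{k-1}$, induction gives

$$\operatorname{dist}(w,\Omega_0)\le\|u\|+\Pi_{k-1}\big(|w|_r+2\|u\|\big)\le\Pi_{k-1}\Big(1+\frac{6C_0}{\sigma_k}\Big)|w|_r\le\Pi_k|w|_r.$$

This proves (14). By (13), (14) and $\|s_k\|\le2r$, each of the first $K$ steps is within $2C_0r^{3/2}$ of $\Omega_0$. Since $2C_0Kr^{3/2}\le\delta r$ for small $r$, (11) follows.

*Step 2: the turning angle for $q\le1$, $p<m$.* Let $\lambda$ be the unique convex weights with $\sum_i\lambda_i\nabla F_i(x^*)=0$. The vector $-(\gamma/G)\nabla F_i(x^*)$ is a convex combination of the gradients at $x^*$, so $\lambda_i\ge\underline\lambda:=\gamma/(\gamma+G)$. Put $f=\sum_i\lambda_iF_i$. Let $e_k=d_k/\|d_k\|$, with $e_k=0$ if $d_k=0$, and let

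$$\rho_k=\max_i|\langle\nabla F_i(x^k),e_k\rangle|.$$

All these inner products are nonpositive, so

$$\underline\lambda\rho_k\le|\langle\nabla f(x^k),e_k\rangle|\le\min\{\rho_k,Lr\}.\tag{15}$$

Strong convexity and $F(x^{k+1})\preceq F(x^k)$ give $\frac\mu2\|s_k\|^2\le-\mathcal D(x^k,s_k)$. Hence

$$\|s_k\|\le\frac2\mu\min\{\rho_k,\omega_k\}.\tag{16}$$

From now on $\sigma_k:=\sigma(U_k,N)$; these variables are independent. Let $\Lambda$ be a large constant, and let $K^*$ be the first $k\ge1$ with $\sigma_k\le\Lambda r$. By (3) and (5),

$$\mathbb P(K^*\le K)\le CKr^\ell,\qquad \mathbb E\Big[\frac r{\sigma_k}\mathbf 1_{\sigma_k>\Lambda r}\Big]\le C\psi(r).\tag{17}$$

Let $1\le k<K^*$ and $e_k\ne0$. Write $e_k=\nu e_{k-1}+u$ with $u\in U_k$, taking $\nu=0$ if $q=0$ or $e_{k-1}=0$. Then $|\nu|\le1+\|u\|$. From (12), $\mathcal D(x^k,e_k)\le0$ and (16),

$$(\gamma\sigma_k-Lr)\|u\|\le\mathcal D(x^k,u)\le\mathcal D(x^k,-\nu e_{k-1})\le|\nu|\Big(1+\frac{2L}\mu\Big)\rho_{k-1}.$$

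Recall that $\rho_{k-1}\le Lr/\underline\lambda$. For large $\Lambda$, the last display therefore has two consequences.

First, $\nu=0$ is impossible, since it forces $u=0$. So before time $K^*$, a zero direction is followed only by zero directions. If $q=0$, all $d_k$ with $1\le k<K^*$ vanish. Since $x^1\in x^0+\Omega_0$, Case V follows from (17).

Second, $\|u\|\le C\rho_{k-1}/\sigma_k$. Define $\vartheta_k=\min_\pm\|e_k\pm e_{k-1}\|$ if $e_k\neq0$, and $\vartheta_k=0$ otherwise. Since $\vartheta_k\le2\|u\|$,

$$\vartheta_k\le C\rho_{k-1}/\sigma_k\qquad(1\le k<K^*).\tag{18}$$

*Step 3: Cases III and IV.* Let $K<K^*$, and suppose that $\Theta:=\sum_{k=1}^K\vartheta_k\le\delta/8$. We show that $x^0,\dots,x^{K+1}$ lie within $\delta r$ of $x^0+\Omega_0$.

By Step 2 we may assume that $e_0,\dots,e_K$ are nonzero. Change their signs so that $\|e_k-e_{k-1}\|=\vartheta_k$. Write $s_k=h_ke_k$ and $H_k=h_0+\dots+h_k$. Summation by parts gives

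$$x^{k+1}-x^0=H_ke_k-\sum_{j=1}^kH_{j-1}(e_j-e_{j-1}).$$

With $H=\max_{k\le K}|H_k|$, this yields $H(1-\Theta)\le2r$, so $H\le4r$. It also yields $\|x^{k+1}-x^0-H_ke_0\|\le2H\Theta\le\delta r$, as claimed.

Now take $K=\lfloor c/\psi(r)\rfloor$. By (15), (17) and (18), both $\mathbb P(K^*\le K)$ and $\mathbb E\sum_{k=1}^K\vartheta_k\mathbf 1_{k<K^*}$ are at most $CK\psi(r)$. For small $c$, Markov's inequality gives (11).

*Step 4: greedy methods with $q=1$.* We prove that

$$\mathbb E\sum_{0\le k<K^*}\rho_k\le Cr.\tag{19}$$

Together with (17) and (18), this gives $\mathbb E\sum_{1\le k<K^*}\vartheta_k\le C\psi(r)$, which tends to $0$ with $r$. The first part of Step 3 then applies with $K=\lfloor cr^{-\ell}\rfloor$ and finishes the proof.

Define $\Phi(x,e)=\big(f(x)-\min_{t\in\mathbb R}f(x+te)\big)^{1/2}$ and $\Phi_k=\Phi(x^k,e_k)$. For a unit vector $e$,

$$\frac{|\langle\nabla f(x),e\rangle|}{\sqrt{2L}}\le\Phi(x,e)\le\frac{|\langle\nabla f(x),e\rangle|}{\sqrt{2\mu}}.$$

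So $c\rho_k\le\Phi_k\le C\rho_k\le Cr$, by (15).

Let $\|x-x^*\|\le r$, let $e,e'$ be unit vectors, and let $t'$ minimize $f(x+te')$. Then $|t'|\le\sqrt{2/\mu}\,\Phi(x,e')\le Cr$, and $\|\nabla f\|\le Cr$ on the segment from $x+t'e$ to $x+t'e'$. Hence

$$\Phi(x,e')^2-\Phi(x,e)^2\le f(x+t'e)-f(x+t'e')\le Cr\,\Phi(x,e')\|e-e'\|.$$

Thus $\Phi(x,e')\le\Phi(x,e)+Cr\|e-e'\|$. Greediness gives $\Phi(x^k,e_{k-1})^2\le\Phi_{k-1}^2-\eta\omega_{k-1}^2$. With (18), we obtain

$$\Phi_k\le\big(\Phi_{k-1}^2-\eta\omega_{k-1}^2\big)^{1/2}+C\frac r{\sigma_k}\Phi_{k-1}\qquad(1\le k<K^*).\tag{20}$$

Next we show that there are constants $b,\pi_0\in(0,1)$ such that

$$\omega_{k-1}<b\,\Phi_{k-1}\quad\Longrightarrow\quad\mathbb P\big(\omega_k\ge b\,\Phi_{k-1}\mid\Gamma_1,\dots,\Gamma_{k-1}\big)\ge\pi_0.\tag{21}$$

Put $y=JF(x^{k-1})e_{k-1}$ and $h=-\langle\lambda,y\rangle$. Then $0<\sqrt{2\mu}\,\Phi_{k-1}\le h\le Lr$. By (16), $L\|s_{k-1}\|\le h/8$ if $b$ is small. The range of $JF(x^*)$ is $\lambda^\perp$, so there is $w\in N$ with

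$$JF(x^*)w=-y/h-(1,\dots,1)^T.$$

Regularity and (15) give $\|w\|\le1/(\gamma\underline\lambda)$. Therefore the first column $g$ of $\Gamma_k$ satisfies $\|g-w\|\le1/(4G)$ with probability at least some constant $\pi_0$. In that case $Lr\|g\|\le1/8$ for small $r$. The vector $d=e_{k-1}+hg\in\Omega_k$ then has $\|d\|\le2$, and for every $i$,

$$\langle\nabla F_i(x^k),d\rangle\le y_i+\frac h8+h\Big(-\frac{y_i}h-1+\frac14+\frac18\Big)=-\frac h2.$$

Thus $\omega_k\ge h/4\ge b\,\Phi_{k-1}$ for small $b$. This proves (21).

Put $X_k=\mathbb E[\Phi_k\mathbf 1_{k<K^*}]$, $Y_k=\mathbb E[\omega_k\mathbf 1_{k<K^*}]$ and $a=b\pi_0/4$. For small $r$ we have $\mathbb P(\sigma_k\le\Lambda r)\le\pi_0/2$, so (21) gives

$$Y_{k-1}+Y_k\ge2aX_{k-1}.\tag{22}$$

Whenever $\Phi>0$ and $\eta\omega^2\le\Phi^2$,

$$(\Phi^2-\eta\omega^2)^{1/2}\le\Phi-\frac{\eta\omega^2}{2\Phi}\le\Phi-\eta a\omega+\frac{\eta a^2}2\Phi.$$

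The outer inequality also holds if $\Phi=\omega=0$. Hence (20) and (17) give, for small $r$,

$$X_k\le X_{k-1}-\eta aY_{k-1}+\tfrac34\eta a^2X_{k-1}.\tag{23}$$

Let $S=\sum_{k=0}^{K-1}X_k$ for an arbitrary $K\ge1$. By (22), $\sum_{k=0}^KY_k\ge aS$. Summing (23) over $k=1,\dots,K+1$ now gives

$$\eta a^2S\le X_0+\tfrac34\eta a^2(S+X_K).$$

Since $X_0,X_K\le Cr$, we get $S\le Cr$ uniformly in $K$. This proves (19). ∎

**Remark 5.1** The hypothesis on the level set holds whenever $\|x^{k_0}-x^*\|\le\sqrt{\mu/L}\;r$. Indeed, $x^*$ minimizes $f$, and $f\le f(x^{k_0})$ on $\mathcal L_F(x^{k_0})$.

### 5.2 Quadratic problems

Write $x=(y,z)\in\mathbb R^{m-1}\times\mathbb R^{n-m+1}$. Let $b_1,\dots,b_m$ be the vertices of a regular simplex in $\mathbb R^{m-1}$ with center $0$ and inradius $4$, so that $\|b_i\|=4(m-1)$. Our hard problems have the form

$$F_i(y,z)=\tfrac12\|y-b_i\|^2+\varphi(z),\qquad i\in[m].\tag{24}$$

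Clearly $\|v(y,z)\|\ge\|\nabla\varphi(z)\|$. If $z^*$ minimizes $\varphi$ and $\|y\|\le3$, then $(y,z^*)$ is $1$-regular.

**Theorem 5.2** *Let $n\ge m+1$. In (24), take $\varphi(z)=\frac12\langle z,Az\rangle$ with $A=\operatorname{diag}(\frac32,1,\dots,1)$. Start from $y^0=0$ and $z^0=8\varepsilon(1,1,0,\dots,0)^T$. For small $\varepsilon$, every $(p,q)$-method satisfies*

$$\mathbb P\big(T_\varepsilon>c\,\tau(\varepsilon)\big)\ge\tfrac12.$$

*If $q\le1$ and $p<m$, every greedy method with constant $\eta$ satisfies $\mathbb P(T_\varepsilon>c\,\varepsilon^{-\ell})\ge\frac12$.*

*Proof* We have $v(x^0)=-(0,Az^0)$. The line $z^0+\operatorname{span}\{Az^0\}$ has distance $8\varepsilon/\sqrt{13}>2\varepsilon$ from the origin. By Remark 5.1, Theorem 5.1 applies with $k_0=0$, $x^*=0$, $r=16\varepsilon$ and $\delta=1/16$. As long as the bound in (11) holds, $\|v(x^k)\|\ge\|z^k\|>\varepsilon$. ∎

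By Theorems 4.1 and 5.2, the methods of Proposition 3.1 with $q\le1$ and $p<m$ have worst-case complexity of exact order $\varepsilon^{-(m-p)}$. This is true however the scalings, the matrices and the Wolfe stepsizes are chosen.

### 5.3 Problems with a hidden solution

The starting point in Theorem 5.2 depends on $\varepsilon$, and the method pays for only one scale. We now fix the starting point and make a first-order method pay at every scale. The solution is hidden in nested balls, in the spirit of Nemirovski and Yudin [12].

**Theorem 5.3** *Let $n\ge m+p+q$. There are a point $x^0$ and a random problem of the form (24), both independent of $\varepsilon$ and of the method, with the following properties.*

(i) *The objectives are $\frac12$-strongly convex, and Assumption 2.1 holds with $L=\frac32$, $G=4m+5$ and $\kappa=1$.*

(ii) *Every first-order $(p,q)$-method satisfies $\mathbb E\,T_\varepsilon\ge c\,\mathcal C(\varepsilon)$ for all small $\varepsilon$.*

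*Proof* (i) Fix a smooth function $\chi$ on $\mathbb R^{n-m+1}$ that equals $1$ for $\|z\|\le\frac12$ and has compact support in the open unit ball. Choose $0<\theta\le1/32$ so small that the Hessian of $z\mapsto8\theta\chi(z)\langle\xi,z\rangle$ has norm at most $\frac12$ for every unit vector $\xi$.

Let $\xi_0,\xi_1,\dots$ be independent uniform unit vectors, independent of the $\Gamma_k$. Put

$$r_j=\theta^j,\qquad \bar z_0=0,\qquad \bar z_{j+1}=\bar z_j+8\theta r_j\xi_j.$$

Let $\mathcal B_j$ be the open ball with center $\bar z_j$ and radius $r_j$, and let $\frac12\mathcal B_j$ be the concentric ball of half the radius. The closure of $\mathcal B_{j+1}$ lies in $\frac12\mathcal B_j$. Hence $z^*=\lim\bar z_j$ lies in every $\frac12\mathcal B_j$. Define

$$\varphi(z)=\tfrac12\|z\|^2-\sum_{j\ge0}\chi\Big(\frac{z-\bar z_j}{r_j}\Big)\langle\bar z_{j+1}-\bar z_j,\ z-\bar z_j\rangle.$$

The Hessian of the $j$th term has norm at most $\frac12$ and vanishes outside $\mathcal B_j\setminus\frac12\mathcal B_j$. These shells are disjoint, and the series converges in $C^1$. So $\varphi$ is $\frac12$-strongly convex with $\frac32$-Lipschitz gradient. Moreover,

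$$\nabla\varphi(z^*)=z^*-\sum_j(\bar z_{j+1}-\bar z_j)=0.$$

Take $x^0=(0,z^0)$ with a fixed unit vector $z^0$. Then $\varphi(z^0)-\varphi(z^*)\le3$. Averaging the objectives shows that $\frac12\|y\|^2+\frac14\|z-z^*\|^2\le3$ on $\mathcal L_F(x^0)$. Hence $\|y\|\le3$ and $\|\nabla F_i\|\le4m+5$ there. This proves (i).

(ii) Write $x^k=(y^k,z^k)$, and let $K_j\ge1$ be the first $k$ with $z^k\in\mathcal B_j$. If $z\notin\mathcal B_j$, then $\|v(y,z)\|\ge\frac12\|z-z^*\|\ge r_j/4$. So $T_\varepsilon\ge K_J$, where $J$ is the largest index with $r_J>4\varepsilon$. We may assume that $K_J<\infty$ almost surely, since otherwise $\mathbb E\,T_\varepsilon=\infty$.

Fix $j<J$. Outside $\mathcal B_j$, the values of $\varphi$ and $\nabla\varphi$ depend only on $\xi_0,\dots,\xi_{j-1}$. Since the method is first-order, $(\bar z_j,x^{K_j},\Omega_{K_j})$ is independent of $\xi_j$.

Let $S_j$ be the projection of $x^{K_j}+\Omega_{K_j}$ onto the $z$-space. Its dimension is at most $p+q<n-m+1$, so it lies in a hyperplane. Hence there is a unit vector $\nu$, independent of $\xi_j$, with $\langle\nu,z-\bar z_j\rangle\le0$ on $S_j$. With probability at least $c$ we have $\langle\nu,\xi_j\rangle\ge\frac12$, and then

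$$\operatorname{dist}(\bar z_{j+1},S_j)\ge4r_{j+1}.\tag{25}$$

Now condition on all the $\xi_i$, on $K_j$, and on $\Gamma_1,\dots,\Gamma_{K_j}$. The point $x^*=(y^{K_j},z^*)$ is $1$-regular, and $\|x^{K_j}-x^*\|\le2r_j$. By Remark 5.1, Theorem 5.1 applies with $r=4r_j$ and $\delta=\theta/4$, once $j$ is at least a constant $j_0$.

Thus, with conditional probability at least $\frac12$, the points $z^k$ stay within $r_{j+1}$ of $S_j$ for $K_j\le k\le K_j+c\tau(4r_j)$. If (25) also holds, none of them lies in $\mathcal B_{j+1}$. Since $K_{j+1}\ge K_j$ always, it follows that

$$\mathbb E[K_{j+1}-K_j]\ge c\,\tau(r_j)\qquad(j_0\le j<J).$$

Summing over $j$ gives $\mathbb E\,T_\varepsilon\ge c\,\mathcal C(\varepsilon)$. ∎

Theorems 4.2 and 5.3 together give the main result.

**Corollary 5.1** *Let $n\ge m+p+q$, $L\ge\frac32$, $G\ge4m+5$ and $\kappa\ge1$. For all small $\varepsilon$,*

$$c\,\mathcal C(\varepsilon)\ \le\ \inf\ \sup\ \mathbb E\,T_\varepsilon\ \le\ C\,\mathcal C(\varepsilon).$$

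*The infimum is over first-order $(p,q)$-methods, and the supremum is over pairs $(F,x^0)$ satisfying Assumption 2.1. The same bounds hold if the objectives are also required to be $\frac12$-strongly convex.*

## 6 Conclusions

We have determined what a multiobjective subspace descent method can achieve when the direction from the full-space subproblem is replaced by random ones. Near a regular Pareto point the descent cone is thin in $m-1$ dimensions, so without memory $m$ random directions are needed for linear convergence. When fewer are used, the last search direction can make the exponent independent of $m$. It cannot restore linear convergence, and greedy subspace minimization gains nothing in order from it. Two past directions bring the complexity down to at most $\log^2(1/\varepsilon)$, and $m-p+1$ past directions restore the order $\log(1/\varepsilon)$.

Two questions are not settled here:

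- The complexity of greedy methods with $p<m$ and $q\ge2$ is only bounded between $\mathcal C(\varepsilon)$ (for first-order methods) and $\varepsilon^{-(m-p)}$.
- Apart from the factor in (8), we have not optimized the dependence of the constants on the dimension or on the condition number.
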